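# Hölder continuous strong controllability of normal differential inclusions with asymptotically convex endpoint sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a differential inclusion in $\mathbb R^m$ with closed, possibly nonconvex and unbounded values, and with a closed set $S$ of endpoint constraints. The right-hand side is either sub-Lipschitz, or pseudo-Lipschitz with tempered growth. The reference solution is normal, that is, it has no nontrivial adjoint arc. Jourani deduced strong controllability from these hypotheses, assuming in the second case that the set of trajectories is closed and Mordukhovich regular. We remove these two assumptions and strengthen the conclusion. If $S$ is convex, a $C^1$ manifold or, more generally, asymptotically convex, then the steering trajectory can be chosen as a Hölder continuous function of the endpoint perturbation, with values in $W^{1,1}$ and without losing the linear estimate. For such $S$, all nearby arcs can also be corrected into solutions by one continuous operator obeying a linear error bound. Examples show that "Hölder" cannot be replaced by "Lipschitz", and that even continuity can fail for a general closed $S$.

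**Key Words.** Differential inclusion, strong controllability, Hölder selection, Euler–Lagrange inclusion, sub-Lipschitz and pseudo-Lipschitz multivalued mapping, error bound.

**AMS subject classifications.** 34A60, 93B05, 49J52, 49K15, 54C65.

## 1 Introduction

This paper examines how regularly the solutions of the system

$$\dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[a,b],\qquad (x(a),x(b))\in S \tag{1}$$

can follow a perturbation of the boundary condition. Here $F:[a,b]\times\mathbb R^m\rightrightarrows\mathbb R^m$ is a multivalued mapping and $S\subset\mathbb R^{2m}$ is closed. An *arc* is an element of $W^{1,1}=W^{1,1}([a,b],\mathbb R^m)$, normed by

$$\|x\|=|x(a)|+\int_a^b|\dot x(t)|\,dt.$$

For $w\in\mathbb R^{2m}$, let $G(w)$ be the set of trajectories $x$ of $F$ with $(x(a),x(b))+w\in S$. Fix $z\in G(0)$.

- The system is *strongly locally controllable* at $z$ ([13]) if there are $c,\delta>0$ such that every $w$ with $|w|<\delta$ admits $x_w\in G(w)$ with $\|x_w-z\|\le c|w|$.
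- We call it *Hölder strongly controllable* at $z$ if these trajectories can be chosen so that, in addition, $\|x_w-x_{w'}\|\le c'|w-w'|^\alpha$ for some $c',\alpha>0$.

The first property does not even provide a continuous choice. Let $\phi(\xi)=\xi^2/|\xi|$ on $\mathbb C$, with $\phi(0)=0$, and consider

$$\dot\xi=0,\qquad \dot\eta=\phi(\xi),\qquad \eta(0)=\eta(1)=0 .$$

This system is strongly locally controllable at $0$, because $\phi$ is onto and preserves the norm. However, $\phi$ has no continuous right inverse on any circle centered at $0$.

The classical sufficient condition for controllability is *normality*, the absence of nontrivial adjoint arcs. We refer to Clarke [6], [7] and Ioffe [11], [12] for this condition and the necessary optimality conditions behind it. Jourani [13] showed that normality implies strong local controllability, and an error bound called seminormality, for sub-Lipschitz inclusions. For Clarke's pseudo-Lipschitz inclusions with tempered growth, he obtained strong controllability when the set of trajectories is closed and Mordukhovich regular [13, Theorem 6.1]. He obtained local controllability when $S$ is a product and the attainable sets are locally closed [13, Theorem 6.2]. Recently, Bivas and Minkov [2] derived an endpoint error bound for Lipschitz inclusions from a linearization by Clarke tangent cones. These results treat each perturbation separately.

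Continuous choices are known in other situations. For the initial value problem with Lipschitz $F$, there are the continuous Filippov theorem of Colombo, Fryszkowski, Rzeżuchowski and Staicu [8] and the retraction theorem of Bressan, Cellina and Fryszkowski [3]. For inclusions generated by smooth vector fields, see [5] and its references. For Lipschitz equations in finite dimensions with surjective Clarke Jacobian, Arutyunov, Izmailov and Zhukovskiy [1] constructed continuous right inverses. We know of no published result giving a continuous choice, let alone a Hölder one, for the nonconvex two-point problem (1) under normality in the Euler–Lagrange sense.

Our aim is to obtain such choices, starting from arbitrary arcs near $z$. Given a measurable function $\rho_*:[a,b]\to\,]0,+\infty]$, define the *defect*

$$\Delta(x,w)=\int_a^b d\big(\dot x(t),F(t,x(t))\cap(\dot z(t)+\rho_*(t)\mathbb B)\big)\,dt+d\big((x(a),x(b))+w,S\big), \tag{2}$$

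where $\mathbb B$ is the closed unit ball. For $c,\delta>0$, put $U=\{(x,w):\|x-z\|+|w|<\delta\}$ and consider the following properties.

**(P1)** For every $(x,w)\in U$ there is an arc $\hat x$ with

$$\hat x\in G(w),\qquad \|\hat x-x\|\le c\,\Delta(x,w). \tag{3}$$

**(P2)** There is a continuous map $T:U\to W^{1,1}$ such that $\hat x=T(x,w)$ satisfies (3).

**(P3)** For every integer $\ell\ge1$ there is $\alpha\in\,]0,1[$ with the following property. If $\Omega\subset\mathbb R^\ell$ is bounded, $0<\beta\le\alpha$, and $\omega\mapsto(x_\omega,w_\omega)\in U$ is $\beta$-Hölder on $\Omega$, then there is a $\beta$-Hölder map $\omega\mapsto\hat x_\omega$ satisfying (3) for each $(x_\omega,w_\omega)$.

Since $\Delta(z,w)\le|w|$, property (P1) implies strong local controllability. Property (P3), applied to $w\mapsto(z,w)$, implies Hölder strong controllability.

We prove that normality implies (P1) for every closed $S$, and implies (P2) and (P3) when $S$ is asymptotically convex (Definition 2.2). For sub-Lipschitz inclusions this holds with $\rho_*=+\infty$ (Theorem 5.1). For pseudo-Lipschitz inclusions with tempered growth for a radius $R$, it holds with $\rho_*=\lambda R$ for every $\lambda\in\,]0,1[$ (Theorem 6.1). No regularity or closedness of the set of trajectories, or of the attainable sets, is assumed. Property (P1) is close to the results recalled above; the main contribution is (P2) and (P3). Our exponent $\alpha$ depends on the system and on $\ell$, and we do not claim that its value is optimal.

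Section 3 derives the three properties from a one-step decrease of a penalty function, and Section 4 derives this decrease from normality. The penalty separates the state from the argument of $F$, an idea taken from Clarke's decoupling technique [7]. Switching in time as a substitute for convex combinations comes from the theory of decomposable sets [10], [4]. The link between the two is that switching among nearby competitors costs only a second-order term in the penalty, while normality yields a first-order gain.

The following hypothesis is always in force.

**(H1)** *$F$ has closed values, and $F(\cdot,x)$ is measurable for every $x$.*

## 2 Background

We write $B(x,r)$ for the open ball. If $r=+\infty$, both $B(x,r)$ and $r\mathbb B$ are the whole space. The limiting normal cone is denoted by $N_L$, and the coderivative by

$$D_L^*F(t,x,v)(-p)=\{\zeta:\ (\zeta,p)\in N_L(\operatorname{Gr}F(t,\cdot),(x,v))\}.$$

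Besides the usual measurable selection theorems, we need three standard facts. For the first two, see [15], [16].

**(F1)** Let $A\subset\mathbb R^n$ be locally closed. The graph of $N_L(A,\cdot)$ is closed in $A\times\mathbb R^n$. If $s$ is a point of $A$ nearest to $u$, then $u-s\in N_L(A,s)$. If a finite convex function $\psi$ has a local minimum over $A$ at $s$, then $0\in\partial\psi(s)+N_L(A,s)$.

**(F2)** Let $\Phi$ have closed values, let $V$ be a neighborhood of $\bar v\in\Phi(\bar x)$, and suppose that $\Phi(x)\cap V\subset\Phi(x')+k|x-x'|\mathbb B$ for $x,x'$ near $\bar x$. Then $\operatorname{Gr}\Phi$ is locally closed at $(\bar x,\bar v)$, and $|\zeta|\le k|p|$ for all $(\zeta,p)\in N_L(\operatorname{Gr}\Phi,(\bar x,\bar v))$.

**(F3)** (Ekeland [9].) Let $f$ be continuous and bounded below on a complete metric space with metric $D$. For every point $X^0$ and every $\kappa>0$, there is a point $X$ which minimizes $f+\kappa D(\cdot,X)$ and satisfies $f(X)+\kappa D(X,X^0)\le f(X^0)$.

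**Definition 2.1** *Let $\rho:[a,b]\to[0,+\infty]$. The system (1) is normal at $z$ for the radius $\rho$ if $p=0$ is the only arc satisfying*

$$\dot p(t)\in\operatorname{co}D_L^*F(t,z(t),\dot z(t))(-p(t))\quad\text{a.e.}, \tag{4}$$

$$(p(a),-p(b))\in N_L(S,(z(a),z(b))), \tag{5}$$

$$\langle p(t),v-\dot z(t)\rangle\le0\quad\forall v\in F(t,z(t))\cap B(\dot z(t),\rho(t)),\quad\text{a.e.} \tag{6}$$

This is the condition used in the proofs of [13].

**Definition 2.2** *The set $S$ is asymptotically convex at $\bar s\in S$ if for every $\gamma>0$ there is a neighborhood $V$ of $\bar s$ such that*

$$d\Big(\sum_i\mu_is_i,S\Big)\le\gamma\max_{i,j}|s_i-s_j| \tag{7}$$

*for all finite convex combinations of points $s_i\in S\cap V$.*

Convex sets have this property. So does $S=g^{-1}(K)$ when $g$ is $C^1$, $K$ is closed and convex, and $N_L(K,g(\bar s))\cap\ker Dg(\bar s)^*=\{0\}$. Indeed, under this qualification $d(s,S)$ is bounded near $\bar s$ by a multiple of $d(g(s),K)$ (see [16]), and

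$$g\Big(\sum\mu_is_i\Big)-\sum\mu_ig(s_i)=o\big(\max|s_i-s_j|\big).$$

In particular, $C^1$ submanifolds are asymptotically convex.

We write $\{\tau\}$ for the fractional part of a real number $\tau$.

**Lemma 2.1** *If $f$ is summable, then*

$$\int_a^t\big(\mathbf 1_I(\{N\tau\})-|I|\big)f(\tau)\,d\tau\longrightarrow0$$

*as the real number $N$ tends to $+\infty$, uniformly over $t\in[a,b]$ and intervals $I\subset[0,1[$.*

**Proof.** If $f$ is the characteristic function of an interval, the integral has modulus at most $2/N$. The general case follows by linearity and density. $\diamondsuit$

**In Sections 3 and 4, and in all proofs, we take $z=0$.** This amounts to replacing $F(t,x)$ by $F(t,z(t)+x)-\dot z(t)$ and translating $S$. Hypothesis (H1) will be used only through functions that are measurable in $t$ and continuous in the other variables, so the translation raises no measurability issue.

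## 3 Error bound with parameters

Fix a summable function $k\ge1$ and put $P=(2+\int_a^bk)^{1/2}$. A *pair* is an element $X=(x,y)$ of $W^{1,1}\times L^\infty$. Set

$$D(X,X')=\|x-x'\|+\int_a^bk|y-y'|,$$

$$J(X,w)=\Big(\int_a^bk|y-x|^2+d\big((x(a),x(b))+w,S\big)^2\Big)^{1/2}.$$

We have $\|x\|_\infty\le\|x\|$, and the triangle inequality gives

$$|J((x,y),w)-J((x',y),w')|\le P\|x-x'\|_\infty+|w-w'|. \tag{8}$$

Fix $\varepsilon_0>0$. A *tube* is a family $(\rho_\sigma)_{\sigma\ge0}$ of measurable functions $\rho_\sigma\ge\rho_*$, nonincreasing in $\sigma$, such that the sets

$$\{(y,v):\ |y|\le\varepsilon_0,\ v\in F(t,y)\cap\rho_0(t)\mathbb B\}$$

are closed and depend measurably on $t$. We put $F_\sigma(t,y)=F(t,y)\cap\rho_\sigma(t)\mathbb B$.

Given a tube and numbers $\kappa\in\,]0,1]$ and $\Lambda\ge4$, let

$$\varepsilon=\frac{\kappa}{300},\qquad q=1-\frac{\kappa\varepsilon}2,\qquad\gamma=\frac{\varepsilon^2}{P}. \tag{9}$$

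A pair $X=(x,y)$ is a *$\sigma$-solution for $w$* if

$$\dot x(t)\in F_\sigma(t,y(t))\ \text{a.e.},\qquad\|y-x\|_\infty\le\Lambda\sigma,\qquad J(X,w)\le\sigma .$$

**Theorem 3.1** *Suppose that there is $\delta_0>0$ with the following property. Whenever $0<\sigma\le\delta_0$ and $X=(x,y)$ is a $\sigma$-solution for $w$ with $\|x\|+|w|\le\delta_0$, there is a pair $X'=(x',y')$ with*

$$\begin{gathered}\dot x'(t)\in F_{q\sigma}(t,y'(t))\ \text{a.e.},\qquad\|y'-x'\|_\infty\le(\Lambda/2-1)\sigma,\\ J(X',w)\le(1-\kappa\varepsilon)\sigma,\qquad D(X',X)\le3\varepsilon\sigma .\end{gathered} \tag{10}$$

*Then (P1) holds for some $c,\delta>0$. If $S$ is asymptotically convex at $0$, the constants can be chosen so that (P2) and (P3) hold as well. All the solutions obtained satisfy $|\dot{\hat x}|\le\rho_0$ a.e.*

**Proof.** Assume first that $S$ is asymptotically convex. Choose $\sigma_0>0$ so that $(\Lambda+10)\sigma_0/(1-q)$ is smaller than $\delta_0$, than $\varepsilon_0$, and than the radius of a ball around $0$ on which (7) holds for the number $\gamma$ in (9). Put $\delta=\varepsilon\sigma_0/P^2$ and $\sigma_n=q^n\sigma_0$.

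Let $\Omega$ be any metric space and let $\omega\mapsto(x_\omega,w_\omega)\in U$ be continuous. Write $Z_\omega=(x_\omega,x_\omega)$ and $\Delta_\omega=\Delta(x_\omega,w_\omega)$. We construct $D$-continuous maps $X_n$ from $\Omega$ to the set of pairs such that:

- (I1) $X_n(\omega)$ is a $\sigma_n$-solution for $w_\omega$;
- (I2) $D(X_n(\omega),Z_\omega)\le\varepsilon\sigma_n$ if $n=0$ or $\Delta_\omega\le\gamma\sigma_n$;
- (I3) $D(X_{n+1}(\omega),X_n(\omega))\le\sigma_n$.

Start with $X_0\equiv(0,0)$. Suppose that $X_n$ has been constructed, and write $\sigma=\sigma_n$. By (I3) and the choice of $\sigma_0$, the smallness conditions needed below for (7) and (10) are satisfied.

*Step 1: improvement at nodes.* Choose a locally finite continuous partition of unity $(\mu_i)$ on $\Omega$, consisting of nonzero functions, such that

$$D(X_n(\omega),X_n(\omega'))\le\varepsilon\sigma,\qquad D(Z_\omega,Z_{\omega'})+|w_\omega-w_{\omega'}|\le\gamma\sigma \tag{11}$$

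whenever $\mu_i(\omega)\mu_i(\omega')>0$. Pick $\omega_i\in\{\mu_i>0\}$, with $\Delta_{\omega_i}\le\gamma\sigma$ whenever this is possible. In that case call the index $i$ *frozen*.

If $i$ is not frozen, let $Y_i=(x_i,y_i)$ be a pair given by (10) for $X_n(\omega_i)$ and $w_{\omega_i}$.

If $i$ is frozen, put $y_i=x_{\omega_i}$ and $x_i(a)=x_{\omega_i}(a)$. Let $\dot x_i(t)$ be a measurable choice of a point of $F(t,y_i(t))\cap\rho_*(t)\mathbb B$ nearest to $\dot x_{\omega_i}(t)$. Then $D(Y_i,Z_{\omega_i})\le\gamma\sigma$, and (8) gives $J(Y_i,w_{\omega_i})\le P\gamma\sigma$. In view of (I2), this pair also satisfies (10).

Call $i$ *active at $\omega$* if $\mu_i(\omega)>0$. For indices $i,j$ active at $\omega$, relations (8), (10) and (11) give

$$D(Y_i,X_n(\omega))\le4\varepsilon\sigma,\qquad D(Y_i,Y_j)\le8\varepsilon\sigma,\qquad J(Y_i,w_\omega)\le(1-\kappa\varepsilon+\gamma)\sigma . \tag{12}$$

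*Step 2: switching.* Order the indices totally, and cut $[0,1[$ into consecutive half-open intervals $I_i(\omega)$ of lengths $\mu_i=\mu_i(\omega)$. Put $\bar x=\sum\mu_ix_i$ and $\bar y=\sum\mu_iy_i$. For a frequency $N\ge1$, define $X=(x,y)$ by

$$x(a)=\bar x(a),\qquad(\dot x(t),y(t))=(\dot x_i(t),y_i(t))\quad\text{if }\{Nt\}\in I_i(\omega).$$

Apply Lemma 2.1 to the functions $\dot x_i$, $\ k\langle y_i-x_j,y_i-x_l\rangle$ and $|\dot x_i-\dot x_j|+k|y_i-y_j|$. For all large $N$ and all active $j$, we obtain

$$\begin{gathered}\|x-\bar x\|_\infty\le\gamma\sigma,\qquad D(X,Y_j)\le\sum_i\mu_iD(Y_i,Y_j)+\gamma\sigma,\\ \int k|y-\bar x|^2\le\sum_i\mu_i\int k|y_i-\bar x|^2+2\varepsilon^2\sigma^2 .\end{gathered} \tag{13}$$

Only finitely many indices occur near a given $\omega$, so the required lower bound for $N$ is locally bounded on $\Omega$. Choose a continuous function $N(\omega)\ge1$ above this bound, and let $X_{n+1}(\omega)$ be the resulting pair.

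The map $X_{n+1}$ is continuous. Indeed, fix $\omega$. For all but finitely many $t$, the number $\{N(\omega)t\}$ is interior to one of the intervals $I_i(\omega)$. For such $t$, the same index is selected at all parameters close enough to $\omega$. Continuity follows by dominated convergence.

*Step 3: verification.* By (12) and (13), $D(X,Y_j)\le9\varepsilon\sigma$ for every active $j$. This gives (I3) and

$$\|y-x\|_\infty\le\Lambda\sigma/2\le\Lambda q\sigma .$$

By construction, $\dot x(t)\in F_{q\sigma}(t,y(t))$ a.e.

If $\Delta_\omega\le\gamma q\sigma$, all active indices are frozen and satisfy $D(Y_i,Z_\omega)\le2\gamma\sigma$. Then (13) gives $D(X,Z_\omega)\le7\gamma\sigma\le\varepsilon q\sigma$, which is (I2).

It remains to estimate $J$. At each time we have the identity

$$\sum\mu_i|y_i-\bar x|^2=\sum\mu_i|y_i-x_i|^2+2\sum\mu_i\langle y_i-\bar y,x_i-\bar x\rangle-\sum\mu_i|x_i-\bar x|^2 .$$

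For active $i$, both $\int k|y_i-\bar y|$ and $\|x_i-\bar x\|_\infty$ are at most $8\varepsilon\sigma$. Hence (13) yields

$$\int k|y-\bar x|^2\le\sum\mu_i\int k|y_i-x_i|^2+130\,\varepsilon^2\sigma^2 .$$

Let $s_i$ be a point of $S$ nearest to $u_i=(x_i(a),x_i(b))+w_\omega$. By (12), $|s_i-s_j|\le3\sigma$ for active $i,j$. So (7) gives

$$d\big((\bar x(a),\bar x(b))+w_\omega,S\big)\le\Big(\sum\mu_i\,d(u_i,S)^2\Big)^{1/2}+3\gamma\sigma .$$

Combining these two estimates with (8) and (12), we get

$$\begin{aligned}J(X,w_\omega)&\le\big((1-\kappa\varepsilon+\gamma)^2+130\varepsilon^2\big)^{1/2}\sigma+(3+P)\gamma\sigma\\&\le(1-\kappa\varepsilon+135\varepsilon^2)\sigma\le q\sigma .\end{aligned}$$

This proves (I1) and completes the induction.

*Step 4: the limit.* By (I3), the first component of $X_n(\omega)$ converges in $W^{1,1}$ to an arc $\hat x_\omega$, with error at most $\sigma_n/(1-q)$. Thus $\omega\mapsto\hat x_\omega$ is continuous. By (I1), the second component converges to $\hat x_\omega$ in $L^\infty$. Along a subsequence the derivatives converge a.e. The closedness of $S$ and the definition of a tube then give $\hat x_\omega\in G(w_\omega)$ and $|\dot{\hat x}_\omega|\le\rho_0$.

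If $\Delta_\omega=0$, then $\hat x_\omega=x_\omega$ by (I2). Otherwise, let $n\ge0$ be the least integer with $\gamma\sigma_{n+1}<\Delta_\omega$. Then (I2) applies to this $n$, and

$$\|\hat x_\omega-x_\omega\|\le\frac{2\sigma_n}{1-q}\le c\,\Delta_\omega,\qquad c=\frac2{\gamma q(1-q)} .$$

Taking $\Omega=U$ proves (P2). If $\Omega$ is a single point, one index suffices and (7) is never needed. This proves (P1) for every closed $S$.

*Step 5: the Hölder estimate.* Let

$$\alpha=\frac{\log(1/q)}{\log(2^{\ell+10}\ell)} .$$

Consider data as in (P3), and put $M=q^{-1/\beta}\ge2^{\ell+10}\ell$ and $h_n=h_0M^{-n}$. Then $\sigma_n=\sigma_0(h_n/h_0)^\beta$. For $h_0$ small enough, the second inequality in (11) therefore holds at every stage $n$ whenever $|\omega-\omega'|_\infty\le2h_n$. We add to the induction the requirement

$$|\omega-\omega'|_\infty\le2h_n\ \Longrightarrow\ D(X_n(\omega),X_n(\omega'))\le\varepsilon\sigma_n, \tag{14}$$

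which is trivial for $n=0$.

Given (14), we may use in Step 1 the functions

$$\mu_i(\omega)=\prod_{l=1}^\ell\big(1-|\omega^l/h_n-i^l|\big)_+,\qquad i\in\mathbb Z^\ell,$$

where superscripts denote coordinates. Only finitely many of them are nonzero on $\Omega$. We can therefore take the frequency $N$ constant, and as large as we wish.

Let $|\omega-\omega'|_\infty\le2h_{n+1}$. Then

$$\theta:=\sum_i|\mu_i(\omega)-\mu_i(\omega')|\le4\ell/M<2,$$

so some index is active at both points. At most $2^{\ell+1}$ indices are active at one point or the other, and by (12) the corresponding pairs $Y_i$ have mutual distances at most $16\varepsilon\sigma_n$.

Corresponding partial sums of the two families of weights differ by at most $\theta$. Hence the intervals $I_i(\omega)\cap I_j(\omega')$ with $i\ne j$ have total length at most $2^{\ell+1}\theta$. The initial values of the two switched arcs differ by at most $16\varepsilon\sigma_n\theta$. For $N$ large, independently of $\omega$ and $\omega'$, Lemma 2.1 now gives

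$$D(X_{n+1}(\omega),X_{n+1}(\omega'))\le(2^{\ell+1}+1)\theta\cdot16\varepsilon\sigma_n+\gamma\sigma_n\le\tfrac12\varepsilon\sigma_n\le\varepsilon\sigma_{n+1}.$$

Thus (14) holds for all $n$. Consequently,

$$|\omega-\omega'|_\infty\le2h_n\ \Longrightarrow\ \|\hat x_\omega-\hat x_{\omega'}\|\le\frac{3\sigma_0}{1-q}\Big(\frac{h_n}{h_0}\Big)^\beta .$$

Since $(h_n)$ is geometric and $\omega\mapsto\hat x_\omega$ is bounded, this map is $\beta$-Hölder. $\diamondsuit$

## 4 A general result on normality and Hölder strong controllability

We now derive (10) from normality, under two hypotheses that will be checked in Sections 5 and 6.

**(H2)** *There are $\varepsilon_0>0$, a summable $k\ge1$ and a measurable $\rho$ with $0<\rho\le\rho_*$ such that, for a.e. $t$ and all $x,y\in\varepsilon_0\mathbb B$,*

$$F(t,y)\cap B(0,\rho(t))\subset F(t,x)+k(t)|x-y|\mathbb B. \tag{15}$$

**(H3)** *For all $q\in\,]0,1[$ and $L>0$, there are a tube and a constant $A$ such that, for a.e. $t$, all $\sigma>0$ and all $x,y\in\varepsilon_0\mathbb B$ with $|x-y|\le L\sigma$,*

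$$d(v,F_{q\sigma}(t,x))\le A(k(t)+|v|)\sigma\qquad\forall v\in F_\sigma(t,y). \tag{16}$$

**Theorem 4.1** *Assume (H2) and (H3), and let the system be normal at $0$ for the radius $\rho$. Then the hypothesis of Theorem 3.1 holds for some $\kappa$, some $\Lambda$ and one of the tubes in (H3).*

We begin with a closure lemma of classical type.

**Lemma 4.1** *Assume (15). Let $(p_n)$ be a uniformly bounded sequence of arcs with $\sup_n\int|\dot p_n|^2/k<\infty$. Suppose that $s_n\to0$ in $S$ and*

$$d\big((p_n(a),-p_n(b)),N_L(S,s_n)\big)\to0 .$$

*Suppose also that for a.e. $t$ there are points $g_n(t)\to(0,0)$ in $\operatorname{Gr}F(t,\cdot)$ with*

$$d\big((\dot p_n(t),p_n(t)),N_L(\operatorname{Gr}F(t,\cdot),g_n(t))\big)\to0 .$$

*Then a subsequence of $(p_n)$ converges uniformly to an arc satisfying (4) and (5).*

**Proof.** The functions $\dot p_n/\sqrt k$ are bounded in $L^2$, so the $p_n$ are equicontinuous. Along a subsequence, $p_n$ converges uniformly to an arc $p$, and $\dot p_n/\sqrt k\to\dot p/\sqrt k$ weakly. Relation (5) follows from (F1).

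By Mazur's lemma, suitable convex combinations of $\{\dot p_i:i\ge n\}$ converge to $\dot p$ a.e. For a.e. $t$, the sequence $(\dot p_n(t))$ is bounded by (F2). By (F1), its cluster points form a compact subset of $D_L^*F(t,0,0)(-p(t))$. The vector $\dot p(t)$ lies in the convex hull of this compact set, which gives (4). $\diamondsuit$

**Lemma 4.2** *Assume (15) for some positive radius. If the system is normal for a radius $\mathcal R\le\liminf_nR_n$, then it is normal for $R_n$ for all large $n$.*

**Proof.** Otherwise, for infinitely many $n$, there is an arc $p_n$ with $\|p_n\|_\infty=1$ satisfying (4)–(6) for $R_n$. By (F2), $|\dot p_n|\le k$. Lemma 4.1 gives a nonzero uniform limit satisfying (4) and (5). Since the ball in (6) is open, the limit satisfies (6) for $\mathcal R$, a contradiction. $\diamondsuit$

Let $X=(x,y)$ and $w$ satisfy $J=J(X,w)>0$. Choose a point $s\in S$ nearest to $(x(a),x(b))+w$, and put

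$$e=(e_a,e_b)=\frac{(x(a),x(b))+w-s}{J},\qquad p(t)=-e_b-\frac1J\int_t^bk(x-y). \tag{17}$$

Then $e\in N_L(S,s)$ and $\dot p=k(x-y)/J$. The definition of $J$ and the Cauchy–Schwarz inequality give

$$|e|^2+\int_a^b\frac{|\dot p|^2}k=1,\qquad\|p\|_\infty\le P. \tag{18}$$

**Lemma 4.3** *Assume (15) and normality for the radius $\rho$. There is $\kappa\in\,]0,1]$ for which no such $X,w,s$ and measurable $E\subset[a,b]$ can satisfy both*

$$\|x\|+\|y\|_\infty+|w|+\operatorname{meas}E+\int_E\frac{|\dot p|^2}k\le\kappa,\qquad|e_a-p(a)|\le\kappa, \tag{19}$$

*and, for a.e. $t\notin E$, the three conditions $\dot x(t)\in F(t,y(t))\cap B(0,\rho(t))$,*

$$(\dot p(t),p(t))\in N_L\big(\operatorname{Gr}F(t,\cdot),(y(t),\dot x(t))\big)+\kappa\,(k(t)\mathbb B\times\mathbb B), \tag{20}$$

$$\langle p(t),v-\dot x(t)\rangle\le\kappa|v-\dot x(t)|\quad\forall v\in F(t,y(t))\cap B(0,\rho(t)). \tag{21}$$

**Proof.** Suppose that such data exist for every $\kappa_n=2^{-n}$. Then $s_n\to0$ and $(y_n,\dot x_n)\to0$ a.e. Moreover, almost every $t$ belongs to only finitely many $E_n$. By Lemma 4.1, a subsequence of $(p_n)$ converges uniformly to an arc $p$ satisfying (4) and (5).

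By (15), every $v\in F(t,0)\cap B(0,\rho(t))$ is a limit of points $v_n\in F(t,y_n(t))$. So (21) yields (6).

For large $n$, (F2) and (20) give $|\dot p_n|\le k(|p_n|+2\kappa_n)$ outside $E_n$. By (18) and (19),

$$1\le\kappa_n+P^2(\|p_n\|_\infty+2\kappa_n)^2 .$$

Hence $p\ne0$, contrary to normality. $\diamondsuit$

**Proof of Theorem 4.1.** Take $\kappa$ from Lemma 4.3 and define $\varepsilon,q$ by (9). Put

$$\Lambda=\frac{16P}{\kappa\varepsilon},\qquad L=\Lambda+1,$$

and take the tube and the constant $A$ given by (H3). The number $\delta_0$ is chosen last. Below, $o(1)$ denotes a quantity tending to $0$ with $\delta_0$, uniformly in the remaining data.

Let $X^0=(x^0,y^0)$ be a $\sigma$-solution for $w$, with $0<\sigma\le\delta_0$ and $\|x^0\|+|w|\le\delta_0$. Set

$$\Gamma(t)=\{(u,v):\ |u-x^0(t)|\le\Lambda\sigma,\ v\in F_\sigma(t,u)\}.$$

For small $\delta_0$ these sets are closed and measurable in $t$. The pairs $(x,y)$ with $(y(t),\dot x(t))\in\Gamma(t)$ a.e. form a complete metric space for $D$, on which $J(\cdot,w)$ is continuous. Apply (F3) on this space to

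$$f=\max\{J(\cdot,w),(1-2\kappa\varepsilon)\sigma\}.$$

The resulting pair $X=(x,y)$ satisfies

$$D(X,X^0)\le2\varepsilon\sigma,\qquad J:=J(X,w)\le\sigma,\qquad\|y-x\|_\infty\le L\sigma .$$

Let

$$E=\{t:\ |\dot x(t)|+L\sigma k(t)\ge\rho(t)\}.$$

The function $\rho$ is positive and $\int(|\dot x|+L\sigma k)=o(1)$. Hence $\operatorname{meas}E=o(1)$ and $\int_Ek=o(1)$.

*Step 1: $J\le(1-2\kappa\varepsilon)\sigma$.* Suppose not. Then $J\ge\sigma/2$, and $X$ is a local minimizer of $J(\cdot,w)+\kappa D(\cdot,X)$. Define $s,e,p$ by (17).

For a competitor $X'=(x',y')$, bound the distance to $S$ by the distance to $s$, expand the squares in $J(X',w)^2$, and integrate by parts. Using $\sqrt{J^2+\tau}\le J+\tau/(2J)$, we obtain

$$\begin{aligned}0\le{}&\langle e_a-p(a),x'(a)-x(a)\rangle+\int_a^b\Big[\frac k{2J}\big(|y'-x|^2-|y-x|^2\big)-\langle p,\dot x'-\dot x\rangle\Big]\\&+\kappa D(X',X)+O\big(D(X',X)^2\big)\end{aligned} \tag{22}$$

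as $X'\to X$. Translating $x$ by small constant vectors gives $|e_a-p(a)|\le\kappa$.

We claim that, for a.e. $t$, the point $(y(t),\dot x(t))$ minimizes over $\Gamma(t)$ the convex function

$$\psi_t(u,v)=\frac{k(t)}{2J}|u-x(t)|^2-\langle p(t),v\rangle+\kappa\big(k(t)|u-y(t)|+|v-\dot x(t)|\big).$$

Otherwise there are $\eta>0$ and, on a set of positive measure, a measurable selection $(u,v)$ of $\Gamma$ which lowers $\psi_t$ by at least $\eta$ and satisfies $k|u-y|+|v-\dot x|\le1/\eta$. Using this selection on a subset of small measure $\tau$ turns (22) into $0\le-\eta\tau+O(\tau^2)$. This proves the claim.

Let $t\notin E$. By (15), there is $v\in F(t,x(t))$ with $|v-\dot x(t)|\le k(t)|y(t)-x(t)|$. Then $|v|<\rho(t)$, so $(x(t),v)\in\Gamma(t)$. Comparing the values of $\psi_t$ gives

$$|y(t)-x(t)|\le2J(P+2\kappa).$$

Thus $|y(t)-x^0(t)|\le(2P+5)\sigma<\Lambda\sigma$. Also $|\dot x(t)|<\rho(t)\le\rho_\sigma(t)$. So $\Gamma(t)$ coincides with $\operatorname{Gr}F(t,\cdot)$ near $(y(t),\dot x(t))$, and (F1) gives (20). Taking $u=y(t)$ in the claim gives (21). Finally,

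$$\int_E\frac{|\dot p|^2}k\le4L^2\int_Ek=o(1).$$

Hence (19) holds for small $\delta_0$, which contradicts Lemma 4.3.

*Step 2: restoring the uniform bound.* Let

$$E_1=\{t\notin E:\ |y(t)-x(t)|>\Lambda\sigma/4\}.$$

Since $J\le\sigma$, we have $\int_{E_1}k|y-x|\le4\sigma/\Lambda$.

Define $X'=(x',y')$ with $x'(a)=x(a)$ as follows. On $E\cup E_1$, let $y'(t)=x(t)$, and let $\dot x'(t)$ be a measurable choice of a point of $F_{q\sigma}(t,x(t))$ nearest to $\dot x(t)$. Elsewhere, let $(y',\dot x')=(y,\dot x)$. Using (15) on $E_1$, as in Step 1, and (16) on $E$, we find

$$\begin{aligned}D(X',X)&\le2\int_{E_1}k|y-x|+\sigma\int_E\big(Lk+A(k+|\dot x|)\big)\\&\le\Big(\frac8\Lambda+o(1)\Big)\sigma\le\frac{\kappa\varepsilon}P\,\sigma\end{aligned}$$

for small $\delta_0$.

Since $J((x,y'),w)\le J$, inequality (8) and Step 1 give $J(X',w)\le(1-\kappa\varepsilon)\sigma$. Furthermore, $\dot x'\in F_{q\sigma}(t,y')$ a.e., and

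$$\|y'-x'\|_\infty\le(\Lambda/4+1)\sigma\le(\Lambda/2-1)\sigma,\qquad D(X',X^0)\le3\varepsilon\sigma .$$

Thus $X'$ satisfies (10) for the $\sigma$-solution $X^0$. $\diamondsuit$

## 5 Continuous seminormality and Hölder strong controllability of sub-Lipschitz differential inclusions

We use the condition of Loewen and Rockafellar in the form given in [13].

**Definition 5.1** *$F$ is sub-Lipschitz at $z$ if there are $\varepsilon_0,\beta_0>0$ and a summable $k_0\ge0$ such that, for a.e. $t$, all $x,y\in z(t)+\varepsilon_0\mathbb B$ and all $v\in\mathbb R^m$,*

$$d(v,F(t,x))\le d(v,F(t,y))+\big(k_0(t)+\beta_0|v-\dot z(t)|\big)|x-y| .$$

**Theorem 5.1** *Let $F$ be sub-Lipschitz at $z$, and let the system (1) be normal at $z$ for the radius $+\infty$. Take $\rho_*=+\infty$ in (2). Then (P1) holds for some $c,\delta>0$. If $S$ is asymptotically convex at $(z(a),z(b))$, then (P2) and (P3) hold as well, and the system is Hölder strongly controllable at $z$.*

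**Proof.** For each integer $n\ge1$, relation (15) holds with $\rho=n$ and $k=1+k_0+\beta_0n$. By Lemma 4.2, we can fix $n$ so that the system is normal for this radius.

The function $d(v,F(t,y))$ is measurable in $t$ and continuous in $(y,v)$ for $|y|\le\varepsilon_0$. So $\rho_\sigma\equiv+\infty$ is a tube. Relation (16) holds with $A=L(1+\beta_0)$. Theorems 4.1 and 3.1 now apply. $\diamondsuit$

The next corollary uses the continuity in (P2). Its first part is a local counterpart, for boundary value problems, of the retraction theorem in [3].

**Corollary 5.1** *Assume the hypotheses of Theorem 5.1, with $S$ asymptotically convex at $(z(a),z(b))$.*

1. *The set of solutions of (1) in $B(z,\delta)$ is a retract of an open subset of $W^{1,1}$. In particular, it is locally contractible.*
2. *If $\Theta:W^{1,1}\to\mathbb R^{2m}$ is continuous and $\eta=\sup|\Theta|<\delta$, then some trajectory $x$ of $F$ satisfies $(x(a),x(b))+\Theta(x)\in S$ and $\|x-z\|\le c\eta$.*

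**Proof.** By (3), $T(\cdot,0)$ fixes every solution in $B(z,\delta)$. It therefore retracts the open set $\{x\in B(z,\delta):T(x,0)\in B(z,\delta)\}$ onto the set of these solutions.

For the second part, Brouwer's theorem gives a fixed point $w$ of the map $w\mapsto\Theta(T(z,w))$ on $\eta\mathbb B$. Take $x=T(z,w)$. $\diamondsuit$

## 6 Hölder strong controllability of pseudo-Lipschitz differential inclusions

Let $R:[a,b]\to\,]0,+\infty]$ be measurable. As in Clarke [7], we say that $F$ is *pseudo-Lipschitz with tempered growth for the radius $R$ near $z$* if there are $\varepsilon_0>0$, $\lambda_0\in\,]0,1[$ and summable functions $k\ge1$ and $r$, with $0<r\le\lambda_0R$, such that for a.e. $t$ and all $x,y\in z(t)+\varepsilon_0\mathbb B$,

$$F(t,y)\cap B(\dot z(t),R(t))\subset F(t,x)+k(t)|x-y|\mathbb B, \tag{23}$$

$$F(t,x)\cap(\dot z(t)+r(t)\mathbb B)\ne\emptyset . \tag{24}$$

### 6.1 Controllability without regularity or closedness assumptions

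**Theorem 6.1** *Let $F$ be pseudo-Lipschitz with tempered growth for the radius $R$ near $z$, and let the system (1) be normal at $z$ for the radius $R$. Let $\lambda\in\,]0,1[$ and take $\rho_*=\lambda R$ in (2). Then there are $c,\delta>0$ such that the following hold.*

1. *Property (P1) holds. In particular, the system is strongly locally controllable at $z$.*
2. *If $S$ is asymptotically convex at $(z(a),z(b))$, then (P2) and (P3) hold. In particular, there are $\alpha,c'>0$ and trajectories $x_w\in G(w)$, $|w|<\delta$, such that*

$$\|x_w-z\|\le c|w|,\qquad\|x_w-x_{w'}\|\le c'|w-w'|^\alpha .$$

*All the trajectories obtained have their velocities in $B(\dot z(t),R(t))$ for a.e. $t$.*

**Proof.** Increasing $\lambda$ decreases the defect. By Lemma 4.2, we may therefore assume that $\lambda\ge\lambda_0$ and that the system is normal for $\rho=\lambda R$. Then (H2) holds.

To check (H3), fix $q$ and $L$, and put

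$$\lambda'=\frac{1+\lambda}2,\qquad A_0=\frac L{1-q},\qquad\rho_\sigma=\max\{\lambda R,\ \lambda'R-A_0k\sigma\}.$$

The function

$$\min\{d(v,F(t,y)),\ (R(t)-|v|)_+\}$$

is measurable in $t$ and, by (23), Lipschitz in $(y,v)$ for $|y|\le\varepsilon_0$. For $v\in\rho_0(t)\mathbb B$, it vanishes exactly when $v\in F(t,y)$. Thus $(\rho_\sigma)$ is a tube.

Let $x,y\in\varepsilon_0\mathbb B$ with $|x-y|\le L\sigma$, and let $v\in F_\sigma(t,y)$. There are two cases.

If $A_0k(t)\sigma\le(\lambda'-\lambda)R(t)$, then $\rho_{q\sigma}(t)=\rho_\sigma(t)+Lk(t)\sigma$. By (23), there is a point of $F_{q\sigma}(t,x)$ within $Lk(t)\sigma$ of $v$.

Otherwise, (24) gives $v'\in F(t,x)$ with $|v'|\le\lambda R(t)$. Then $v'\in F_{q\sigma}(t,x)$ and

$$|v-v'|\le2R(t)\le\frac{2A_0}{\lambda'-\lambda}\,k(t)\sigma .$$

So (16) holds, and Theorems 4.1 and 3.1 apply. The last assertion follows from $\rho_0=\lambda'R$. $\diamondsuit$

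The next result concerns the variable radius of [13, Theorem 6.2]. It requires neither a product structure of $S$ nor closed attainable sets.

**Corollary 6.1** *Suppose that, for each $s\ge0$, the mapping $F$ is pseudo-Lipschitz with tempered growth for a radius $R(\cdot,s)$ near $z$, with constants and summable functions that may depend on $s$. If the system is normal at $z$ for $\mathcal R(t)=\liminf_{s\to\infty}R(t,s)$, then Theorem 6.1 applies with the radius $R(\cdot,s)$ for every sufficiently large $s$.*

**Proof.** Apply Lemma 4.2 to $R(\cdot,s_n)$, for an arbitrary sequence $s_n\to\infty$. $\diamondsuit$

The ball in (6) has to be open. For example, take $F(x)=\{0,1+|x|,-1-|x|\}$ on $\mathbb R$, with $R=1$, $z=0$ and $S=\{(0,0)\}$. Condition (6) on the closed ball forces $p=0$. Yet every trajectory with $|\dot x|\le1$ is constant.

### 6.2 Limits of the conclusions

The first example shows that some restriction on $S$ is needed in (P2) and (P3).

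**Example 6.1** *Let $m=2$, $F\equiv\{0\}$ and $S=\{(\xi,\xi+\phi(\xi)):\xi\in\mathbb C\}$, with $\phi$ as in the introduction. The system is normal at $0$, but $G$ has no continuous selection near $0$.*

**Proof.** For $\xi\ne0$, the singular values of $D\phi(\xi)$ are $1$ and $2$. So a normal $(p_1,p_2)$ to $S$ at a nonzero point satisfies $|p_1+p_2|\ge|p_2|$.

For a Fréchet normal at the origin, the function $\langle p_1+p_2,\xi\rangle+\langle p_2,\phi(\xi)\rangle$ is nonpositive on the unit circle and has mean zero there. It therefore vanishes, and $p_1=p_2=0$.

Hence $|p_1+p_2|\ge|p_2|$ on all of $N_L(S,0)$. Solutions of (4) are constant, so (5) forces $p=0$. On the other hand, the constant arc $\xi$ belongs to $G(0,v)$ exactly when $\phi(\xi)=v$, and this equation has no continuous solution near $v=0$. $\diamondsuit$

The second example shows that Hölder continuity cannot be improved to Lipschitz continuity, even when the right endpoint is free. It adds small orthogonal perturbations at successive scales, a device familiar from the Laakso-type constructions in [14].

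**Example 6.2** *There is a bounded Lipschitz mapping $H:\mathbb R^2\rightrightarrows\mathbb R^4$, with nonempty compact values and $H(0)=\{0\}$, such that the system*

$$\dot\xi=0,\qquad\dot\eta\in H(\xi)\quad\text{on }[0,1],\qquad S=\{0\}\times\mathbb R^6,$$

*is normal at $0$, but $G$ has no selection that is Lipschitz from a neighborhood of $0$ into $W^{1,1}$.*

**Proof.** For any such $H$, normality follows from $p(1)=0$, (F2) and Gronwall's lemma.

*Construction.* On the square $Q=[-1,1]^2\subset\mathbb C$, consider the two-valued mapping

$$\Psi(\xi)=\{\pm\chi(\xi)\sqrt{\xi/|\xi|}\},\qquad\chi(\xi)=c_1|\xi|(1-\xi_1^2)(1-\xi_2^2),$$

with $\Psi(0)=\{0\}$. Choose $c_1>0$ so that $\chi\le1$ and the local branches of $\Psi$ have derivatives of norm at most $1$. Let $c_0>0$ be the minimum of $\chi$ on $\{1/4\le|\xi|_\infty\le1/2\}$.

Starting from $H_0\equiv\{0\}$, we construct finite-valued mappings $H_j$ with two properties. First, $H_j$ is Lipschitz for the Hausdorff distance, with constant $L_j=1+\sum_{i\le j}i^{-2}<3$. Second, on an open set of full measure, $H_j$ is locally a finite union of smooth branches with disjoint graphs.

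Given $H_{j-1}$, choose a small $r_j$ and finitely many dyadic squares of side $2r_j$ that cover $Q$ up to area $1/j$. By compactness, we can arrange that on each square $H_{j-1}$ splits into smooth branches at mutual distance at least $\sqrt{r_j}$, whose derivatives oscillate by at most $1/(2j^2)$. Put $a_j=r_j/j$. We also require $r_j\le1/100$ and, for $j>1$, $a_j\le c_0a_{j-1}/20$.

On a chosen square with center $\xi_0$, replace each branch $g$ by the two values

$$g(\xi)+a_jE_g\Psi\big((\xi-\xi_0)/r_j\big),$$

where $E_g:\mathbb R^2\to\mathbb R^4$ is a linear isometry whose range is orthogonal to that of $Dg(\xi_0)$. This defines $H_j$. Nothing changes outside the interiors of the squares. The new branches have derivatives of norm at most

$$(L_{j-1}^2+j^{-2})^{1/2}+\tfrac12j^{-2}\le L_j,$$

and they are distinct away from the centers and boundaries of the squares. So both properties persist.

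Let $H$ be the limit of $H_j$ in the Hausdorff distance. It is $3$-Lipschitz and lies within $c_0a_j/10$ of $H_j$. The origin is interior to no dyadic square, so $H(0)=\{0\}$.

*Absence of a Lipschitz selection.* Suppose that $G$ has one. Taking $w=((-\xi,0),0)$, we obtain an $L$-Lipschitz map $\xi\mapsto v_\xi\in L^1([0,1],\mathbb R^4)$ on a square $W=[-2^{-n_0},2^{-n_0}]^2\subset Q$, with $v_\xi(t)\in H(\xi)$ a.e. Write $|W|$ for its area.

Choose $j_0$ so that, for $j\ge j_0$, the chosen squares of level $j$ contained in $W$ cover at least half of $W$, and $512L\sqrt{r_j}<1$. Fix $n>j_0$ and a power of two $h\le c_0a_n/10$. The grid $W\cap h\mathbb Z^2$ has at most $4|W|/h^2$ edges. Averaging in $t$, we find a time at which $f(\xi)=v_\xi(t)$ belongs to $H(\xi)$ at every grid point and

$$\sum_{\text{edges }\xi\xi'}|f(\xi)-f(\xi')|\le\frac{4L|W|}h . \tag{25}$$

Let $j_0\le j\le n$. In the squares of level $j$ contained in $W$, consider the grid loops $|\xi-\xi_0|_\infty=s$ with $s\in h\mathbb Z\cap[r_j/4,r_j/2]$. They are disjoint, and there are at least $|W|/(32r_jh)$ of them. At each of their vertices choose $f_j(\xi)\in H_j(\xi)$ within $c_0a_j/10$ of $f(\xi)$.

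Continuation around a loop exchanges the two values of $\Psi$. So every loop has an edge $\xi\xi'$ on which $f_j(\xi')$ is not the continuation of $f_j(\xi)$. Two distinct points of $H_j(\xi')$ are at a distance that either lies in $[2c_0a_j,2a_j]$ or is at least $\sqrt{r_j}-2a_j$. Continuation along an edge moves a point by at most $3h$. Hence, on this edge,

$$|f(\xi)-f(\xi')|\in[c_0a_j,3a_j]\qquad\text{or}\qquad|f(\xi)-f(\xi')|\ge\tfrac12\sqrt{r_j}.$$

If the second alternative occurred on half of the loops, the sum in (25) would be at least $|W|/(128\sqrt{r_j}\,h)$, contrary to the choice of $j_0$. So the increments lying in $[c_0a_j,3a_j]$ contribute at least $c_0|W|/(64jh)$ to that sum. These intervals are disjoint for different $j$. Therefore

$$4L\ge\frac{c_0}{64}\sum_{j=j_0}^n\frac1j ,$$

which is false for large $n$. $\diamondsuit$
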